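# Rows and Columns at Once: The Price of Transposable Block Formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block formats such as MX quantize a matrix along one axis, so training uses two numerically different versions of each weight matrix. This paper asks what it costs to use one matrix whose rows and columns are all valid blocks. For MX, we give a quantizer that commutes with transposition and gives up 2.6 dB of worst-case fidelity, against 10.9 dB for square tiles. This is optimal as the mantissa grows. For lattice formats of any dimension, the best gain over integer rounding falls from 1.533 dB to 0.355 dB, which we determine to within 0.001 dB. For arbitrary block formats on Gaussian data at high resolution, at least 0.33 dB is lost. As the number of tensor axes grows, scalar quantization becomes optimal.

## I. Introduction

Training multiplies by a weight matrix in the forward pass and by its transpose in the backward pass. Narrow-precision dot product units read their operands in blocks along the reduction axis, so the two passes group the same weights differently. Rouhani et al. [1], who introduced Block Data Representations (BDR) and shared microexponents (MX), observe that their quantizer does not commute with transposition. They therefore quantize the weights twice. Later work links such mismatches to unstable 4-bit training and removes them by sharing one scale across a square tile [4], [5].

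A format for training should offer three things:

- **Consistency:** both passes see the same numbers.
- **Locality:** each row block and each column block can be decoded from its own bits.
- **Fidelity:** the noise is close to that of quantizing along one axis.

We ask how much fidelity the first two requirements cost. Theorem 1 answers this for BDR in the worst-case setting of [1]. Theorem 2 answers it for lattice formats, where more than three quarters of the available gain in decibels is lost. Theorem 3 shows that no choice of codebook, scales or block length removes the loss.

## II. Transposition Overview

**BDR Blocks.** Fix a mantissa width $m\ge1$, a block size $k_1$, a sub-block size $k_2$ dividing $k_1$, and a largest shift $\beta\ge0$. A block has an integer exponent $E$, and each sub-block has a shift $\tau\in\{0,\dots,\beta\}$. The elements of that sub-block are multiples of $2^{E-\tau-m+1}$ with magnitude below $2^{E-\tau+1}$. We do not limit the range of $E$.

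MX9, MX6 and MX4 have $(k_1,k_2,\beta)=(16,2,1)$ and $m=7,4,2$. The values of MXFP4 [2] correspond to $(32,1,2)$ and $m=2$.

**Fidelity along One Axis.** The quantization signal-to-noise ratio is
$$\mathrm{QSNR}=-10\log_{10}\frac{\mathbb E\|Q(X)-X\|^2}{\mathbb E\|X\|^2},$$
where norms are Euclidean over all elements. Theorem 1 of [1] gives
$$\mathrm{QSNR}\ge6.02\,m-10\log_{10}\kappa,\qquad \kappa=k_2+(k_1-k_2)4^{-\beta}.\tag{1}$$
For MX, $\kappa=5.5$.

**Transposable Tiles.** Call a $k_1\times k_1$ tile *transposable* if every row and every column is a valid block. An element may have different scales and mantissas in its row and in its column, but it has one value. Larger matrices are treated tile by tile.

**Square Tiles.** One way to get a transposable tile is to use one exponent for the tile and one shift per $k_2\times k_2$ sub-tile. Then (1) applies with $k_1^2$ and $k_2^2$, and the MX constant rises from 5.5 to 67.

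## III. Two-way Scaling

Power-of-two grids are nested, which suggests rounding each element to the coarser of its row grid and its column grid. The obstacle is overflow. Rounding on a coarse column grid can raise the exponent of a row, which changes other elements and then other columns. We avoid this by fixing large elements first.

**The Sweep.** For positions $p,q$, let $w(p,q)=1$ if they lie in a common row or column sub-block, including $p=q$. Let $w(p,q)=2^{-\beta}$ if they otherwise share a row or column, and let it be $0$ in all other cases. Then
$$\textstyle\sum_p w(p,q)^2=2\kappa-1.\tag{2}$$
Put $\eta=(2\kappa-1)4^{-m}$ and assume $\eta<1$. Let $R(z,h)$ be the multiple of $2h$ nearest to $z$, with ties away from zero.

Set $Z=(1-\eta)X$. Let $a$ descend through the powers of two, starting from the least one above $\max|z_p|$. At level $a$, every unassigned position $p$ computes
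$$h_p(a)=2^{-m}\max\Big(a,\ \max_{q\text{ assigned at an earlier level}}w(p,q)\,a_q\Big).$$
If $|R(z_p,h_p(a))|\ge a$, it is assigned $y_p=R(z_p,h_p(a))$ and $a_p=a$. Positions never assigned have $y_p=a_p=0$. The output is $Q(X)=Y$, with $Q(0)=0$.

**Theorem 1.** *For every $X$, the tile $Q(X)$ is transposable, $Q(X^T)=Q(X)^T$, and $\|Q(X)-X\|^2\le\eta\|X\|^2$. Hence, for every input distribution,*
$$\mathrm{QSNR}\ge6.02\,m-10\log_{10}(2\kappa-1).$$
*Conversely, there is an $X\neq0$ for which every transposable $Y$ satisfies*
$$\|Y-X\|^2\ge\frac{\eta}{(1+4\sqrt\eta)^2}\|X\|^2.$$

The proof is in Section VIII. The guarantee is within a factor of two of (1) for every BDR configuration, and the constant $2\kappa-1$ is optimal as $m\to\infty$.

**Table I.** Guaranteed QSNR in dB. A dash marks a bound below 0 dB.

| Format | One axis [1] | Transposable, Theorem 1 | Square tile |
|---|---|---|---|
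| MX9 | 34.74 | 32.14 | 23.88 |
| MX6 | 16.68 | 14.08 | 5.82 |
| MX4 | 4.64 | 2.04 | – |
| MXFP4 | 7.36 | 5.16 | – |

## IV. Design Space Exploration

Along one axis, vector quantization improves on rounding elements separately. At high resolution, entropy-coded integer rounding exceeds the Shannon rate by
$$\Gamma_\infty=\tfrac12\ln(\pi e/6)$$
nats per element [8]. This equals 1.533 dB, at 8.686 dB per nat. Lattices of growing dimension recover all of it [9]. We now ask how much survives transposition.

### A. Lattice Formats

Let the valid blocks form a full-rank lattice $\Lambda\subset\mathbb R^k$. Let $T(\Lambda)$ be the group of $k\times k$ matrices whose rows and columns all lie in $\Lambda$. The bits needed for a block are governed by $\operatorname{vol}\Lambda$, while the noise is governed by $T(\Lambda)$. The figure of merit is therefore
$$G_T(\Lambda)=\frac{k^{-2}\,\mathbb E\operatorname{dist}(X,T(\Lambda))^2}{(\operatorname{vol}\Lambda)^{2/k}},$$
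with $X$ uniform modulo $T(\Lambda)$. Set $G_T=\infty$ if $T(\Lambda)$ is not of full rank. Integer rounding gives $1/12$. Without the column constraint, $G_T$ would be the usual normalized second moment, whose infimum is $1/(2\pi e)\approx0.05855$.

**Theorem 2.** *Over all dimensions and all lattices,*
$$0.07678<\inf G_T(\Lambda)<0.07680 .$$
*The upper bound holds already for lattices with $2\mathbb Z^k\subset\Lambda\subset\mathbb Z^k$.*

The proof is in Section IX. The best gain over integer rounding thus lies between 0.354 and 0.356 dB. For comparison, the four-dimensional lattice $D_4$ has normalized second moment $0.07660$ [10]. No lattice used along both axes, in any dimension, matches $D_4$ used along one.

### B. Arbitrary Formats

Let $X$ be an array of independent $\mathcal N(0,1)$ elements with $d\ge2$ axes, each of length $k$. A *scheme* is any discrete random array $Y$ jointly distributed with $X$. A *line* consists of the $k$ elements obtained by varying one index. The scheme has *rate* $b$ if, along each axis, the lines of $Y$ have average entropy at most $kb$ nats.

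This covers any format in which blocks are decoded from their own bits, with any number of scaling levels and any codebook. The encoder may inspect the whole array. Let $b_d(D)$ be the infimum of the rate over all $k$ and all schemes with mean squared error at most $D$ per element. The high-resolution gap to the Shannon rate is
$$\Gamma_d=\liminf_{D\to0}\Big(b_d(D)-\tfrac12\ln\tfrac1D\Big).$$

**Theorem 3.** *For matrices, $0.33\text{ dB}<\Gamma_2<1.18\text{ dB}$. For $d$ axes,*
$$\Gamma_\infty-O(d^{-1/2})\le\Gamma_d\le\Gamma_\infty .$$

The proof is in Section X. Formats that decode a two-dimensional tile as a unit give up locality and fall outside Theorems 2 and 3.

## V. Compute Flow

**Training.** The sweep replaces the two weight quantizations of [1] with one. Only the row form needs to be stored. An ordinary BDR converter applied to its columns produces the backward operand with no rounding error. The dot product unit is unchanged.

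**Shrinkage.** The factor $1-\eta$ is tuned to the worst case and is severe for small $m$. Running the sweep on $X$ itself gives $\|Y-X\|\le\sqrt\eta\,\|Y\|$, by (3) below. One may run both versions and keep the closer result, which preserves Theorem 1.

## VI. Related Work

Square scaling tiles are used in DeepSeek-V3 [3], in NVFP4 pretraining [4], and by Rahimifar et al. [5]. The closest work to Theorem 1 is FP8-Flow-MoE [6]. It notes that power-of-two scales permit exact transposition in the absence of overflow and underflow, and it aligns the column scales to the largest scale in the tile. The idea of imposing a one-dimensional hardware constraint on rows and columns together appears in the transposable sparsity masks of Hubara et al. [7].

Ordentlich and Polyanskiy [11] determine limits of quantized matrix multiplication, without requiring one reconstruction to be encodable along both axes. We know of no earlier converse under that requirement.

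The upper bound in Theorem 2 uses products of Reed–Muller codes. That these achieve capacity is known [12, Sec. VII]. We reproduce the version we need using the camellia argument of Abbe and Sandon [13]. Inequality (9) is a form of the conservation law for directed information [14].

## VII. Conclusion

MX can be made to commute with transposition at a worst-case cost of 2.6 dB. For lattice formats the optimal cost is 1.18 dB, and no block format avoids a loss. We have not determined $\Gamma_2$: it remains open whether formats other than lattices can do better than Theorem 2. We also give no efficient encoder for the lattices in that theorem, and we have run no training experiments.

## VIII. Proof of Theorem 1

The sweep treats rows and columns alike, so it commutes with transposition. Put
$$h_p=2^{-m}\max_q w(p,q)a_q.$$
If $p$ is assigned, then $h_p=h_p(a_p)$, since positions assigned at that level or later have $a_q\le a_p$. If $p$ is never assigned, then $|z_p|<a+h_p(a)$ at every level, and the right side tends to $h_p$. In both cases $|y_p-z_p|\le h_p$.

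**No Overflow.** Suppose $p$ is assigned at level $a$. We claim that $|y_p|<2a$. At the first level this holds because $a>|z_p|$ and $a$ is a grid point.

At a later level, $p$ failed the test at $2a$, and $h_p(a)\le h_p(2a)$. If these are equal, the rounded value is unchanged and so has magnitude below $2a$. Otherwise $h_p(2a)=2^{-m}\cdot2a$, so $2a$ was a grid point at that level. The failed test then gives $|z_p|\le2a-h_p(2a)$, and $|y_p|\le|z_p|+h_p(a)<2a$.

**Validity.** In a nonzero row or column, let $2^E$ be the largest $a_q$. For each sub-block, let $2^{E-\tau}$ be the larger of $2^{E-\beta}$ and the largest $a_q$ in it. For $p$ in that sub-block, $2^mh_p$ is a power of two that is at least $2^{E-\tau}$. Hence $y_p$ is a multiple of $2^{E-\tau-m+1}$, and the claim gives $|y_p|<2^{E-\tau+1}$. Since $a_q\le|y_q|<2a_q$ for assigned $q$, these are the exponents an ordinary converter reads from $Y$.

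**Noise.** By (2),
$$\|Y-Z\|^2\le\sum_ph_p^2\le4^{-m}\sum_{p,q}w(p,q)^2a_q^2\le\eta\|Y\|^2.\tag{3}$$
The upper bound follows from the identity
$$\|Y-(1-\eta)X\|^2-\eta\|Y\|^2=(1-\eta)\big(\|Y-X\|^2-\eta\|X\|^2\big).$$

**Converse.** Fix a position $o$, and let $j$ be the least odd integer with $j^2\ge2\kappa-1$. Put $x_o=1+j2^{-m}$ and $x_p=2^{-m}w(o,p)$ for $p\ne o$. Since $j\le3\sqrt{2\kappa-1}$, we have $\|X\|\le1+4\sqrt\eta$.

Let $Y$ be transposable. If $|y_o|<1$, the squared error at $o$ already exceeds $\eta$. Otherwise both sub-blocks containing $o$ have $E-\tau\ge0$, and the other sub-blocks of its row and column have $E-\tau\ge-\beta$. So whenever $w(o,p)>0$, the value $y_p$ is an even multiple of $2^{-m}w(o,p)$, while $x_p$ is an odd multiple. By (2), $\|Y-X\|^2\ge\eta$. ∎

The same construction, with weight $1$ on a sub-tile and $2^{-\beta}$ elsewhere, shows that the square-tile constant 67 is also sharp as $m\to\infty$.

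## IX. Proof of Theorem 2

Write $N=k^2$ and $T=T(\Lambda)$, and let $D$ be the numerator of $G_T$.

### A. Structure of $T$

Let $\Lambda=B\mathbb Z^k$, so that $T=B\mathbb Z^{k\times k}\cap\mathbb Z^{k\times k}B^T$. If $T$ has full rank, these two lattices have the same rational span. Then $BM(B^T)^{-1}$ is rational for every integer matrix $M$. Taking matrix units for $M$ shows that any entry of $B$ times any entry of $B^{-1}$ is rational. So $B$ is a real multiple of an integer matrix.

Since $G_T$ is invariant under scaling, the Smith normal form lets us assume
$$\Lambda=P\operatorname{diag}(\delta_1,\dots,\delta_k)\mathbb Z^k,$$
where $P$ is unimodular, each $\delta_{i+1}/\delta_i$ is a positive integer, and $\delta_{\lceil k/2\rceil}=1$. The columns of $PMP^T$ lie in $\Lambda$ exactly when all $M_{ij}\in\delta_i\mathbb Z$. Its rows do so exactly when all $M_{ij}\in\delta_j\mathbb Z$. Hence
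$$T=\{PMP^T: M_{ij}\in\max(\delta_i,\delta_j)\mathbb Z\}.$$

Let $A,A'$ be independent copies of $\ln\delta_i$ with $i$ uniform, and write $A_\pm$ for positive and negative parts. Define $p,q\ge0$ by $\mathbb EA_+=p\ln2$ and $\mathbb EA_-=q\ln2$. Then $G_T=4^{q-p}D$.

The lattice $T_0=T\cap\mathbb Z^N$ has index $e^{N\sigma}$ in $\mathbb Z^N$ and index $e^{N\iota}$ in $T$, where
$$\sigma=\mathbb E\max(A_+,A'_+),\qquad\iota=\mathbb E\min(A_-,A'_-).$$
Zero is a median of $A$, and nonzero values of $A$ have magnitude at least $\ln2$. Thus $\Pr(A>0)\le\min(p,\frac12)$ and $\Pr(A<0)\le\min(q,\frac12)$. Using $\min(A_\pm,A'_\pm)\le A_\pm\mathbf 1\{A'_\pm>0\}$, we get
$$\sigma\ge p\big(2-\min(p,\tfrac12)\big)\ln2,\qquad\iota\le q\min(q,\tfrac12)\ln2.\tag{4}$$

### B. Lower Bound

**Large $p$ or $q$.** The error is uniform on a Voronoi cell of volume $e^{N(\sigma-\iota)}$. The Gaussian maximum-entropy bound gives $2\pi eD\ge e^{2(\sigma-\iota)}$. By (4),
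$$G_T\ge\frac{4^{\psi(p)+\psi(q)}}{2\pi e},\qquad\psi(x)=x\big(1-\min(x,\tfrac12)\big).$$
The function $\psi$ is increasing, and $\psi(0.27)=0.1971$. So $G_T>0.0769$ if $\max(p,q)\ge0.27$. From now on, assume $p,q\le0.27$.

**An Exponential Moment.** For $t>0$, put
$$\Theta(x)=\sum_{n\in\mathbb Z}e^{-(x-n)^2/t},\qquad f=-t\ln\Theta.$$
Integrals of these functions are over $[-\frac12,\frac12]$. Let $X$ be uniform modulo $T_0$, and let $S(X)=\sum_{V\in T_0}e^{-\|X-V\|^2/t}$. Given $X$ modulo $\mathbb Z^N$, the mean of $S(X)$ is $e^{-N\sigma}\prod\Theta(x_{ij})$.

Let $0<\lambda\le\min(4,1/t)$. Summing over the cosets of $T_0$ in $T$ gives
$$e^{-\lambda\operatorname{dist}(X,T)^2}\le\sum_{V\in T/T_0}S(X-V)^{\lambda t}.$$
Take expectations. Apply Jensen's inequality on the left, and conditionally on the right, where $\lambda t\le1$. This yields
$$e^{-\lambda ND}\le e^{N\iota-N\sigma\lambda t}\Big(\int e^{-\lambda f}\Big)^N.\tag{5}$$

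**The Mean of $f$.** Jacobi's triple product gives
$$\Theta(x)=e^{-x^2/t}\prod_{n\ge1}(1-e^{-2n/t})(1+e^{-(2n-1-2x)/t})(1+e^{-(2n-1+2x)/t}).$$
Discard the factors $1-e^{-2n/t}$, which are below one. Each of the other two families contributes $\frac t2\int_0^\infty\ln(1+e^{-u})\,du=\pi^2t/24$ to $\int\ln\Theta$. Therefore
$$\bar f:=\int f\ge(1-\pi^2t^2)/12.\tag{6}$$

**The Fluctuation of $f$.** Both $f$ and $x^2-f$ are even and nondecreasing on $[0,\frac12]$. For $f$, Poisson summation and the triple product show that $\Theta$ is proportional to
$$\prod_{n\ge1}(1+2v^{2n-1}\cos2\pi x+v^{4n-2}),\qquad v=e^{-\pi^2t}.$$
For the other function, $x^2-f=t\ln\sum_ne^{-n^2/t}\cosh(2nx/t)$.

Put $F_0=x^2-\frac1{12}$, $F_1=f-\bar f$ and $\chi(u)=e^{-\lambda u}$. Convexity gives
$$\chi(F_0)\ge\chi(F_1)+\chi'(F_1)(F_0-F_1).$$
The two factors of the last term are nondecreasing in $|x|$, and the second has mean zero. By Chebyshev's association inequality, that term has nonnegative integral. So $\int e^{-\lambda F_1}\le\int e^{-\lambda F_0}$.

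Now $-\lambda F_0\le\frac13$ and $\int F_0^2=\frac1{180}$. Also $e^u\le1+u+\frac9{16}u^2$ for $u\le\frac13$. Hence $\int e^{-\lambda F_1}\le1+\lambda^2/320$. With (5) and (6), this gives
$$D\ge t\sigma+\frac{1-\pi^2t^2}{12}-\frac\iota\lambda-\frac\lambda{320}.\tag{7}$$

**Choice of Parameters.** Put $u=2p-p^2$ and $c=(6\ln2/\pi)^2=1.752482\ldots$. Take $t=6u\ln2/\pi^2<0.2$ and $\lambda=14q<4$, passing to the limit if either is zero. By (4) and (7),
$$D\ge(1+cu^2)/12-0.094\,q.$$
By concavity, $(1-4^{-q})/12\ge0.096\,q$ on $[0,0.27]$. So $12D\ge4^{-q}+cu^2\ge4^{-q}(1+cu^2)$, and
$$12\,G_T\ge J(p):=4^{-p}\big(1+c(2p-p^2)^2\big).\tag{8}$$

We have
$$(\ln J)'=-\ln4+\frac{4cu(1-p)}{1+cu^2}.$$
This increases as long as $2(1-u)(1-cu^2)>u(1+cu^2)$. That inequality holds at $p=0.27$, and hence for all smaller $p$. So $\ln J$ is convex on $[0,0.27]$. At $p=0.137$, we have $J=0.921437\ldots$ and $|(\ln J)'|<0.0005$. The tangent there gives $J>0.92137>12\cdot0.07678$ throughout the interval.

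### C. Upper Bound

**A Test Channel.** Fix $t=0.10763$. Let $z$ have density $1/(1+e^{(2|z|-1)/t})$ on $[-1,1]$, viewed as $\mathbb R/2\mathbb Z$. The channel maps a bit $\xi$ to $x=\xi+z\bmod2$. The densities at $z$ and $z+1$ sum to one, so a uniform input gives a uniform output.

Given $x$, let $v$ be the absolute difference of its squared distances to $2\mathbb Z$ and $1+2\mathbb Z$. Then $v$ is uniform on $[0,1]$, and the input is the farther class with probability $1/(1+e^{v/t})$. Therefore
$$\mathbb Ez^2=\frac1{12}+\int_0^1\frac{v\,dv}{1+e^{v/t}}\le\frac{1+\pi^2t^2}{12},$$
and
$$H(\xi|x)=t\int_0^{1/t}\Big(\ln(1+e^{-s})+\frac s{1+e^s}\Big)ds\ge\frac{\pi^2t}6-(1+2t)e^{-1/t}.$$
The last step bounds the integrand on $[1/t,\infty)$ by $(1+s)e^{-s}$. The result exceeds $0.17693>(1-0.863^2)\ln2$. So the capacity in bits satisfies $C<0.863^2$.

Fix a small $\varepsilon>0$ and put $\rho=\sqrt{C-\varepsilon}$. By the central limit theorem, we can choose Reed–Muller codes $\mathcal C=\mathrm{RM}(r_n,n)$ of length $k=2^n$ whose rates tend to $\rho$. For fixed $\ell$, the rates of $\mathrm{RM}(r_n,n-\ell)$ also tend to $\rho$. Take
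$$\Lambda=\mathcal C+2\mathbb Z^k,\qquad T=\mathcal C\otimes\mathcal C+2\mathbb Z^N.$$
Send a uniform codeword $\xi\in\mathcal C\otimes\mathcal C$ through the channel, and call the output $X$.

**Decoding, Following [13].** We show that $H(\xi|X)=o(N)$. Index coordinates by $\mathbb F_2^n\times\mathbb F_2^n$. For a subspace $V$ of codimension $\ell$, the code restricted to $S=V\times V$ is translation invariant and has rate $\rho^2+o(1)$. In bits,
$$|S|(\rho^2+o(1))\ge I(\xi_S;X_S)=\sum_{i\in S}\big(C-I(x_i;X_{S,<i})\big)\ge|S|\big(C-I(\xi_0;X_{S\setminus0})\big).$$
Let $e_V=\mathbb E[(-1)^{\xi_0}\mid X_{S\setminus0}]$. The binary entropy of $(1+e_V)/2$ is at least $1-e_V^2$ bits. So $\mathbb Ee_V^2\ge\varepsilon/2$ for large $n$.

By linearity and channel symmetry, $g_V=(-1)^{\xi_0}e_V$ depends only on the independent noises in $S\setminus0$. It satisfies $|g_V|\le1$ and $\mathbb Eg_V=\mathbb Ee_V^2$. For uniform $V$, a given nonzero coordinate lies in $V\times V$ with probability at most $2^{-\ell}$. Write $g_V=\sum_Ag_{V,A}$ for the orthogonal Hoeffding decomposition over sets $A$ of nonzero coordinates. By Cauchy–Schwarz,
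$$\operatorname{Var}(\mathbb E_Vg_V)\le\sum_{A\ne\emptyset}\Pr(A\subset V\times V)\,\mathbb E_V\|g_{V,A}\|_2^2\le2^{-\ell}.$$
So the sign of $\mathbb E_Ve_V$ recovers $\xi_0$ with error probability at most $4\cdot2^{-\ell}/\varepsilon^2$. The same holds at every coordinate, and $\ell$ is arbitrary. Fano's inequality gives $H(\xi|X)=o(N)$.

**From Decoding to Quantizing.** The relative entropy of $X$ from the uniform law on $(\mathbb R/2\mathbb Z)^N$ is
$$NC-I(\xi;X)=N(\varepsilon+o(1))\text{ bits}.$$
Marton's inequality [15] states that a law with relative entropy $L$ nats from a product law on $N$ coordinates can be coupled to it so that the expected fraction of differing coordinates is at most $\sqrt{L/2N}$. A differing coordinate contributes at most $1$ to the squared distance from $\xi+2\mathbb Z^N$. Hence $D\le\mathbb Ez^2+\sqrt\varepsilon$ for large $n$.

Finally, $(\operatorname{vol}\Lambda)^{2/k}\to4^{1-\rho}>4^{0.137}$. For large $n$,
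$$G_T\le4^{-0.137}\,\frac{1+\pi^2t^2}{12}+\sqrt\varepsilon<0.076799+\sqrt\varepsilon .$$
Letting $\varepsilon\to0$ completes the proof. ∎

## X. Proof of Theorem 3

**Upper Bounds.** Round $X$ to $\varepsilon T(\Lambda)$ and let $\varepsilon\to0$. The law of $X/\varepsilon$ modulo $T(\Lambda)$ tends to uniform, so
$$D\sim\varepsilon^2G_T(\Lambda)(\operatorname{vol}\Lambda)^{2/k}.$$
Add to a line of $Y$ an independent vector uniform on the Voronoi cell of $\varepsilon\Lambda$. The sum has differential entropy $H(\text{line})+\ln\operatorname{vol}(\varepsilon\Lambda)$ and second moment $k+o(1)$. The maximum-entropy bound gives $\Gamma_2\le\frac12\ln(2\pi eG_T)$, and Theorem 2 makes this less than 1.18 dB. The same argument with integer rounding gives $\Gamma_d\le\Gamma_\infty$.

**Reduction to One Element.** Take any scheme with rate $b$ and error at most $D$, and put $\delta=b-\frac12\ln(1/D)$. A *$t$-slab* is a subarray obtained by fixing the last $d-t$ indices. Define
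$$c_t=k^{-d}\sum_{t\text{-slabs }S}H(Y_S|X_S).$$
The Gaussian rate–distortion converse, applied to the lines along the first axis, gives $c_1\le\delta$. Since $c_d\ge0$, some $t<d$ has $c_t-c_{t+1}\le\delta/(d-1)$.

Split a $(t+1)$-slab into its $t$-slabs $(X_j,Y_j)$, $j=1,\dots,k$. Put $W_j=(X_{<j},Y_{<j})$. Since $X_j$ is independent of $X_{<j}$,
$$H(Y_{\le j}|X_{\le j})\le H(Y_{<j}|X_{<j})-I(X_j;W_j)+H(Y_j|X_j).$$
Summing over $j$ gives
$$\sum_jI(X_j;W_j)\le\sum_jH(Y_j|X_j)-H(Y_{\le k}|X_{\le k}).\tag{9}$$

Choose a position uniformly in the whole array, and let $x,y$ be its values. Let $U$ consist of the position and the corresponding $W_j$. The elements of $X_j$ are independent, so their individual mutual informations with $W_j$ sum to at most $I(X_j;W_j)$. Also, $W_j$ contains all predecessors of $y$ along axis $t+1$. Inequality (9) and the chain rule along that axis therefore give
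$$I(x;U)\le\frac\delta{d-1},\qquad H(y|U)\le b,\qquad\mathbb E(x-y)^2\le D.\tag{10}$$

**A Scalar Inequality.** Let $\phi_D$ be the $\mathcal N(0,D)$ density and $\phi=\phi_1$. For $0<\theta<1$, put
$$\Omega_\theta=\sup_{\Delta>0}\Delta^{\theta-1}\int_{-\Delta/2}^{\Delta/2}\phi^\theta .$$
For a probability mass function $(p_y)$ on $\mathbb R$, let $M(x)=\max_yp_y\phi_D(x-y)$. We claim that, uniformly in $(p_y)$,
$$\int\phi^{1-\theta}M^\theta\le\Omega_\theta+o(1)\qquad(D\to0).\tag{11}$$

Partition $\mathbb R$ according to the maximizing $y$. Put $v=D^{-1/8}$ and $\zeta=\Pr(|\mathcal N(0,1)|>v)$. Since $\int M\le1$, Hölder's inequality shows that the region $|x|>v$ contributes at most $\zeta^{1-\theta}$. The region $|x-y|>v\sqrt D$ has $M$-mass at most $\zeta$, so it contributes at most $\zeta^\theta$.

Let $I_y$ be what remains of the part belonging to $y$, and let $g_y=\int_{I_y}\phi$. Parts of measure zero may be ignored. On $I_y$, the function $\ln\phi$ varies by at most $2D^{1/4}$, so $\phi\le(1+o(1))g_y/|I_y|$. Rearrangement and scaling give
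$$\int_{I_y}\phi_D(x-y)^\theta dx\le\Omega_\theta|I_y|^{1-\theta}.$$
These parts contribute at most $(1+o(1))\Omega_\theta\sum_yp_y^\theta g_y^{1-\theta}$. The sum is at most $1$ by Hölder's inequality, which proves (11).

Now form $M_U$ from the conditional law of $y$ given $U$. By (10),
$$b+\tfrac12\ln(2\pi eD)\ge-\mathbb E\ln\big(p(y|U)\phi_D(x-y)\big)\ge-\mathbb E\ln M_U(x).$$
Thus $\mathbb E\ln(M_U(x)/\phi(x))\ge-\delta$. The Donsker–Varadhan inequality gives
$$\theta\,\mathbb E\ln\frac{M_U(x)}{\phi(x)}\le I(x;U)+\ln\mathbb E_U\int\phi^{1-\theta}M_U^\theta .$$
The error term in (11) does not depend on $k$ or on the scheme. Combining these bounds,
$$\Gamma_d\ge\frac{-\ln\Omega_\theta}{\theta+1/(d-1)}.\tag{12}$$

**Two Axes.** Direct integration gives $\Omega_{1/2}^2=\sqrt{\pi/2}\,\sup_{u>0}\operatorname{erf}(u)^2/u$. The function $\ln(\operatorname{erf}(u)^2/u)$ is concave in $\ln u$, because $ue^{-u^2}/\operatorname{erf}(u)$ decreases. Its slope is positive at $u=0.98$ and lies in $(-0.015,0)$ at $u=1$. The supremum is therefore at most $\operatorname{erf}(1)^2\cdot0.98^{-0.015}<0.7104$, and $\Omega_{1/2}^2<0.8904$. By (12),
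$$\Gamma_2\ge-\tfrac13\ln0.8904>0.0386\text{ nats}>0.33\text{ dB}.$$

**Many Axes.** Integrating $e^{-s^2}\le(1+2s^2/3)^{-3/2}$ gives $\int_0^ve^{-s^2}ds\le v(1+2v^2/3)^{-1/2}$. Hence
$$\Omega_\theta\le\sup_\Delta\frac{(\Delta^2/2\pi)^{\theta/2}}{\sqrt{1+\theta\Delta^2/12}}=(6/\pi)^{\theta/2}(1-\theta)^{(1-\theta)/2}.$$
So $-\ln\Omega_\theta\ge\theta(\Gamma_\infty-\theta/2)$. Taking $\theta=d^{-1/2}$ in (12) gives $\Gamma_d\ge\Gamma_\infty-O(d^{-1/2})$. ∎
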